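\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Characterizing Weight Normalized Deep Neural Networks by Formula Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which functions weight normalized ReLU networks can approximate without the curse of dimensionality. Consider $L_{1,\infty}$ normalized networks with $k$ hidden layers of unrestricted width and output norm $c_o$. We prove that the least value of $2^kc_o$ needed to compute a Boolean function is polynomially equivalent to its De Morgan formula size. Networks of logarithmic depth and polynomial norm therefore compute exactly nonuniform $\NC$. On real inputs, they approximate exactly the functions that are approximable by logarithmic-depth binary trees of Lipschitz functions. For every other $L_{p,q}$ normalization, including the Frobenius norm, the capacity alone bounds the formula size polynomially, at any depth and width. These other normalizations also force the input through a narrow information bottleneck in the first few layers.
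\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) are routinely trained with more parameters than observations, so their generalization is often analyzed through norms of the weights \cite{bartlett,grs,nts}. Xu and Wang \cite{xw} developed this analysis for $L_{p,q}$ weight normalized DNNs (WN-DNNs) with a bias in every layer, a family motivated by the normalization of \cite{sk}. They also proved an approximation theorem, so that both sources of error could be controlled in one network. That theorem needs an output norm of roughly $\eps^{-(m+1)/2}$ to approximate a Lipschitz function of $m$ variables within $\eps$. Later work refined such rates \cite{yz} and showed that an exponent linear in $m$ is unavoidable \cite{jwy}. In high dimension, norm-based bounds are thus informative only for special targets. The value of the approach depends on the following question: which functions can a WN-DNN approximate with polynomially bounded capacity?

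We answer this question in terms of formula size. A small formula is easily turned into a network of small norm. Our main result is the converse. A WN-DNN may have exponentially many neurons and real weights of unlimited precision, yet it can be simulated by a random Boolean formula whose size is polynomial in its capacity. For $L_{1,\infty}$ the simulation also pays a factor exponential in the depth, as the classical bound of \cite{bartlett} does. For all other $(p,q)$ it depends on the capacity and the accuracy only.

At constant depth, networks with small weights are known to be related to threshold circuits \cite{mss,vs}. Deep networks of small norm can be sparsified by sampling, but the bounds in \cite{bk,ew} either involve further quantities besides the norm or have an exponent proportional to the depth. The associated function spaces are studied in \cite{ew,nn}, and \cite{nn} raises the problem of describing their members. The closest result in spirit is due to Jacot \cite{jacot}, who relates circuit size to a different complexity measure for residual networks, built from Lipschitz constants of subnetworks. He remarks that product and path norms give loose bounds on deep computations. Our results show that this limitation persists even when the function is represented by an entirely different network.

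We also settle the role of compositional structure for $L_{1,\infty}$ networks of logarithmic depth. Binary trees of low-dimensional functions are a standard \emph{sufficient} condition for deep networks to avoid the curse of dimensionality \cite{mp}. Under a Frobenius constraint, \cite{hfrp} approximates such trees at a rate whose exponent is of order $1/\log m$. We show that, for these $L_{1,\infty}$ networks, being close to such a tree is both sufficient and \emph{necessary} for polynomial norm.

Our contributions are the following.
\begin{enumerate}
\item We prove an inverse approximation theorem for all $L_{p,q}$ WN-DNNs, uniformly over the input cube and with arbitrary biases (Theorem \ref{thm:inverse}).
\item We characterize the functions approximable by $L_{1,\infty}$ WN-DNNs of logarithmic depth and polynomial norm (Theorem \ref{thm:char}). For Boolean functions, this becomes a dimension-free polynomial equivalence with formula size (Theorem \ref{thm:bool}).
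\item For $(p,q)\ne(1,\infty)$, we show that a Boolean function of polynomial capacity is determined by $O(m^\delta)$ bits computable in constant depth, for every $\delta>0$ (Theorem \ref{thm:bottle}).
\end{enumerate}
Section 2 defines the models, Section 3 converts networks into formulas, and Section 4 derives the characterizations. Section 5 states what remains open. Complete proofs are in the Supplementary Material.

\section{Preliminaries}
In this section, we introduce the networks and the two models with which we compare them. Let $\X=[-1,1]^m$, $\sigma(t)=\max(t,0)$ and $\clip(t)=\max(-1,\min(t,1))$. We write $\log$ for the base-2 logarithm. The letter $C$ denotes absolute constants and $C_{p,q}$ constants depending only on $p,q$. Approximation is uniform on $\X$ unless another domain is named.

\paragraph{WN-DNNs and Their Capacity.}
A network with $k$ hidden layers and widths $\dd=(m,d_1,\dots,d_k,1)$ computes
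\[
h_0=x,\qquad h_i=\sigma(W_i^Th_{i-1}+B_i)\quad(1\le i\le k),\qquad f=W_{k+1}^Th_k+B_{k+1}.
\]
For $p\in[1,\infty)$ and $q\in[1,\infty]$, let $\norm{A}_{p,q}$ be the $\ell_q$ norm of the vector of $\ell_p$ norms of the columns of $A$. Put $V_i=(B_i,W_i^T)^T$. The class $\N^{k,\dd}_{p,q,c,c_o}$, with $c,c_o>0$, consists of the functions with $\norm{V_i}_{p,q}\le c$ for $i\le k$ and $\norm{V_{k+1}}_{p,q}\le c_o$. Requiring equality in the hidden layers gives the same class \cite[Theorem 1]{xw}. With $1/p+1/p^*=1$, we call
\[
\Gamma=c_o\,c^k\,m^{1/p^*}\prod_{i=1}^kd_i^{[1/p^*-1/q]_+}
\]
the \emph{capacity} of the class. For $n$ samples, the Rademacher bounds of \cite[Propositions 1 and 2]{xw} are at least $\Gamma\sqrt{(k+1)/n}$. For $c\ge1$ they are at most $\Gamma/\sqrt n$ times a polynomial in $k$ and $\log m$. For $L_{1,\infty}$ with $c=1$, the capacity is $c_o$.

\paragraph{Formulas.}
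We identify true with $1$ and false with $-1$. A \emph{formula} is a binary tree of AND and OR nodes whose leaves are variables, negated variables or constants. Its \emph{size} is the number of leaves. Negating a formula changes neither its size nor its depth. A formula of depth $D$ has size at most $2^D$, and a formula of size $s$ has an equivalent one of depth $O(\log s)$ \cite{spira}. Let $L(g)$ be the least size of a formula for $g$. All complexity classes are nonuniform. Thus $\NC$ consists of the families with polynomial-size formulas, and $\TC$ of those with constant-depth, polynomial-size majority circuits.

To treat an input $x\in\X$, let $\xi_{i,a}\in\{-1,1\}$, for $i\le m$ and $a\in\mathbb N$, be independent \emph{coins} with $\E\xi_{i,a}=x_i$. A \emph{stochastic formula} $\Phi$ is a random formula in these variables. It is independent of the coins, and its law is finitely supported and does not depend on $x$. Its size and depth are the maxima over the support, and it represents the function $\overline\Phi(x)=\E\,\Phi(\xi)$. On Boolean inputs, $\xi_{i,a}=x_i$.

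\paragraph{Lipschitz Trees.}
A \emph{gate} is any $G:\R^2\to\R$ such that
\[
|G(0,0)|\le1,\qquad |G(a,b)-G(a',b')|\le|a-a'|+|b-b'|.
\]
Examples are $a\pm b$, $(a+b)/2$, $\min(a,b)$, $\max(a,b)$ and $\clip(a)\clip(b)$. A \emph{Lipschitz tree} is a binary tree of gates whose leaves are variables, possibly repeated, or constants in $[-1,1]$. Adding a subtree to itself doubles its value. Hence, for an integer $b\ge0$, a $2^b$-Lipschitz function $\varphi$ of one variable with $|\varphi(0)|\le2^b$ is a tree of depth $b+1$.

To allow averages of unlimited size, let $\G_0$ consist of $x_1,\dots,x_m$ and the constants in $[-1,1]$, and set
\[
\G_{\tau+1}=\operatorname{conv}\{G(g,g'):\ g,g'\in\G_\tau,\ G\text{ a gate}\}.
\]
These classes increase with $\tau$, and the members of $\G_\tau$ are bounded by $2^{\tau+1}-1$. A tree of depth $D$ applied to members of $\G_\tau$ gives a member of $\G_{\tau+D}$.

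\paragraph{A Motivating Example.}
On $\{-1,1\}^2$ we have
\begin{equation}\label{eq:andor}
a\wedge b=\sigma(a+b)-1,\qquad a\vee b=1-\sigma(-a-b).
\end{equation}
A balanced formula of size $s$ is therefore an $L_{1,\infty}$ WN-DNN with $c=1$, $k=O(\log s)$ and $c_o=O(s)$. Suppose that we try to convert an arbitrary network with these parameters back into a formula. Each neuron is needed to accuracy about $1/s$. Sampling about $s^2$ of its inputs achieves this, but produces $s^{\Theta(\log s)}$ leaves. Even on a tree of polynomial size, ordinary binary arithmetic with $\log s$ digits at every node gives only the bound $s^{O(\log\log s)}$. A polynomial equivalence has to avoid both losses.

\section{Bounding the Formula Size of $\N^{k,\dd}_{p,q,c,c_o}$}
In this section, we prove the inverse theorem. The first lemma removes the loss from sampling.

\begin{lemma}\label{lem:mlmc}
For $g\in\G_\tau$ and an integer $\ell\ge0$, there is a random Lipschitz tree $T$ in the coins, of depth at most $3\tau+5\ell$, such that
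\[
\big(\E|T(\xi)-g(x)|^2\big)^{1/2}\le8^\tau2^{-\ell}\qquad\text{for all }x\in\X.
\]
The law of $T$ is finitely supported and does not depend on $x$.
\end{lemma}
\begin{proof}[Proof sketch]
Each average is estimated from many coarse samples and few accurate ones. The depth spent on averaging is recovered from the lower accuracy required of the subtrees. This is the multilevel Monte Carlo method \cite{giles,heinrich}. It has been applied to nested expectations in \cite{bjk} and to circuit size in \cite{jacot}, and related telescoping estimators for networks appear in \cite{dg}.
\end{proof}

The second lemma removes the loss from arithmetic.

\begin{lemma}\label{lem:digits}
Let $T$ be a Lipschitz tree of depth $D$ in Boolean variables, and let $\ell\ge0$ be an integer. There is a function $Y$ of the variables with $|Y-T|\le2^{-\ell}$ such that, for every $H:\R\to\{-1,1\}$, the function $H(Y)$ has a formula of depth at most $32D+8\ell+16$.
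\end{lemma}
\begin{proof}[Proof sketch]
We use signed digits, most significant first, as in on-line arithmetic \cite{av,te}. Digit $j$ of a node depends only on the first $j+2$ digits of its children. We evaluate this dependence by a lookup table that reads the last digits nearest to its root. The depth and the precision then add instead of multiplying.
\end{proof}

Together, the two lemmas give the following.

\begin{proposition}\label{prop:core}
For $g\in\G_\tau$, $b\in\R$ and $K,\eps>0$, there is a stochastic formula $\Phi$ of depth at most $C(\tau+\log(2+K/\eps))$ with $|\overline\Phi-\clip(b+Kg)|\le\eps$.
\end{proposition}

It remains to place a WN-DNN near $\G_\tau$ with $\tau$ small.

\begin{proposition}\label{prop:collapse}
Let $f\in\N^{k,\dd}_{p,q,c,c_o}$, let $F=(f-f(0))/\Gamma$, and let $j\ge1$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item $F\in\G_{k+1}$.
\item If $(p,q)\ne(1,\infty)$, then $F$ is within $6\cdot2^{-j}$ of a member of $\G_\tau$ with $\tau\le C_{p,q}\,j$.
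\item For all $(p,q)$, $F$ is within $2^{-j}$ of a member of $\G_\tau$ with $\tau\le C(j+\log(k+1))^3$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
Part (a) is the usual rescaling to the path norm \cite{nts}. For (b), we find a constant number of linear measurements of each layer such that two states with equal measurements become four times closer in the next layer. Quantizing these measurements in the first $j$ layers divides $\X$ into $2^{O(j)}$ cells, on each of which $F$ varies by $O(2^{-j})$. A minimum over the cells then replaces all later layers. For (c), we smooth the ReLU and follow the smoothed network by Newton steps while the smoothing is decreased.
\end{proof}

\begin{theorem}\label{thm:inverse}
Let $f\in\N^{k,\dd}_{p,q,c,c_o}$, $\eps\in(0,1)$ and $\lambda=\log(2+\Gamma/\eps)$. There is a stochastic formula $\Phi$ with $|\overline\Phi-\clip f|\le\eps$ whose depth is at most
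\begin{enumerate}[label=(\alph*)]
\item $C(k+\lambda)$, for all $(p,q)$;
\item $C_{p,q}\,\lambda$, if $(p,q)\ne(1,\infty)$;
\item $C(\lambda+\log(k+1))^3$, for all $(p,q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:collapse} with $j=\lceil\lambda\rceil+4$, so that $6\Gamma2^{-j}\le\eps/2$. Then apply Proposition \ref{prop:core} with $b=f(0)$, $K=\Gamma$ and accuracy $\eps/2$.
\end{proof}

For a fixed $c>1$ and $c_o\ge1$, we have $k\le\log\Gamma/\log c$. In that case (a) gives size polynomial in $\Gamma/\eps$ for $L_{1,\infty}$ as well.

\paragraph{The Role of Bias Neurons.}
Unconstrained biases make the Rademacher complexity infinite, because they produce all constant functions (compare \cite[Claim 1]{xw}). The proof of Theorem \ref{thm:inverse} uses only the bounds on the matrices $W_i$. The theorem therefore holds with arbitrary biases in every layer.

\paragraph{Comparison with \cite{grs} on Depth Reduction.}
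Golowich, Rakhlin and Shamir replace all but the first $j$ layers of a Frobenius-bounded network by a univariate Lipschitz function. Their error decays polynomially in $j$. Proposition \ref{prop:collapse}(b) retains several measurements from each of the first $j$ layers and obtains exponential decay. This rate is what makes the formula size polynomial.

\section{Approximation Properties}
In this section, we match Theorem \ref{thm:inverse} with a direct construction based on \eqref{eq:andor}.

\begin{proposition}\label{prop:direct}
Let $\Phi$ be a stochastic formula of depth at most $D$, and let $\eps\in(0,1)$. Then $\overline\Phi$ is within $\eps$ of some $f\in\N^{D+1,\dd}_{1,\infty,1,c_o}$ with $c_o\le18\cdot4^D/\eps$. A deterministic formula of depth $D$ is represented exactly on $\{-1,1\}^m$ with $c_o=6\cdot2^D$ and hidden widths at most $2^{D+1}$.
\end{proposition}

\begin{theorem}\label{thm:char}
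For each $m$, let $S_m\subseteq[-1,1]^m$ and $g_m:S_m\to[-1,1]$. Consider the statement that there is a constant $a$ such that, for all $m$ and all $\eps\in(0,1/2]$, the function $g_m$ is approximated within $\eps$ on $S_m$ by
\begin{enumerate}[label=(\roman*)]
\item an $L_{1,\infty}$ WN-DNN of any width with $c=1$, $k\le a\log(m/\eps)$ and $c_o\le(m/\eps)^a$;
\item a stochastic formula of size at most $(m/\eps)^a$;
\item a Lipschitz tree in $x_1,\dots,x_m$ of depth at most $a\log(m/\eps)$.
\end{enumerate}
The three versions of the statement are equivalent. They also hold whenever, for some fixed $(p,q)\ne(1,\infty)$, the approximation is possible with $L_{p,q}$ WN-DNNs of any depth and width and of capacity polynomial in $m/\eps$.
\end{theorem}

For Boolean functions, both the randomness and the dependence on $m$ can be removed. Say that $f$ \emph{computes} $g:\{-1,1\}^m\to\{-1,1\}$ if $g(x)f(x)\ge1$ for all Boolean $x$. Define
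\[
\kappa(g)=\inf\{2^kc_o:\ \text{some }f\in\N^{k,\dd}_{1,\infty,1,c_o}\text{ computes }g\}.
\]
Let $\Gamma_{p,q}(g)$ be the infimum of $\Gamma$ over all $k,\dd,c,c_o$ for which some $f\in\N^{k,\dd}_{p,q,c,c_o}$ computes $g$.

\begin{theorem}\label{thm:bool}
\begin{enumerate}[label=(\alph*)]
\item Every Boolean function $g$ satisfies
\[
L(g)^{1/C}\le2\kappa(g)\le(2L(g))^C.
\]
\item If $(p,q)\ne(1,\infty)$, then $L(g)\le(2+\Gamma_{p,q}(g))^{C_{p,q}}$.
\item For every $(p,q)$, a family is computed by $L_{p,q}$ WN-DNNs with $\Gamma$ and $k$ at most $2^{(\log m)^{O(1)}}$ if and only if it has formulas of depth $(\log m)^{O(1)}$.
\end{enumerate}
\end{theorem}

\paragraph{Size of the Weights versus Size of the Network.}
Polynomial-size ReLU networks with rational weights of polynomial bit length compute exactly $\mathsf{P/poly}$. By (a), all of these families have polynomial $\kappa$ if and only if $\mathsf{P/poly}=\NC$.

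Part (c) applies to every bound in \cite{xw}. Computing a nonconstant function requires $\Gamma\ge1$, since $|f-f(0)|\le\Gamma$ by Appendix \ref{app:normal}. A bound below $1$ therefore requires $\Gamma^2\le n$ and $k\le n$. Suppose, as is widely conjectured, that some problem in $\mathsf P$ has no circuits of polylogarithmic depth. Then that problem has small networks, but no choice of architecture or normalization makes these bounds informative for it at polynomial sample size.

\paragraph{The Advantage of $L_{1,\infty}$.}
Xu and Wang favor $L_{1,\infty}$ because their upper bounds are smallest for it. The next theorem gives a structural restriction that every other normalization imposes. Its conclusion is a compression property in the sense of \cite{di}.

\begin{theorem}\label{thm:bottle}
Fix $(p,q)\ne(1,\infty)$. Every family in $\TC$ has polynomially bounded $\Gamma_{p,q}$. Conversely, if $\Gamma_{p,q}(g_m)$ is polynomially bounded, then for every $\delta>0$ there are $\TC$ maps $E_m$ with $O(m^\delta)$ output bits such that $E_m(x)$ determines $g_m(x)$.
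\end{theorem}

If $\TC=\NC$, then all these normalizations compute exactly $\NC$ at polynomial capacity. In the other direction, some fiber of $E_m$ has uniform measure $2^{-O(m^\delta)}$. Predicting $g_m$ on this fiber, and the better constant elsewhere, gives a $\TC$ circuit with correlation at least $2^{-O(m^\delta)}$ with $g_m$. Now suppose that, for a fixed $\gamma>0$, some family in $\NC$ eventually has correlation at most $2^{-m^\gamma}$ with each $\TC$ family. Under this unproved hypothesis, $L_{1,\infty}$ is superpolynomially more efficient than every other $L_{p,q}$. Table \ref{tab} collects the unconditional statements.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline
Normalization & Hidden layers & Contains & Is contained in\\ \hline
$L_{1,\infty}$ & $O(\log m)$ & $\NC$ & $\NC$\\
$L_{1,\infty}$ & $m^{O(1)}$ & $\NC$ & formula depth $O(\log^3m)$\\
other $L_{p,q}$ & unrestricted & $\TC$ & $\NC$\\ \hline
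\end{tabular}
\caption{Boolean families of polynomial capacity, with unrestricted widths.}
\label{tab}
\end{table}

\section{Concluding Remarks}
We have shown that $L_{1,\infty}$ WN-DNNs of logarithmic depth and polynomial norm have exactly the power of polynomial-size formulas. No other $L_{p,q}$ normalization exceeds this power at polynomial capacity, whatever its depth. We have not optimized the exponents, and two cases are resolved only up to quasi-polynomial factors. For $L_{1,\infty}$ networks of superlogarithmic depth, we do not know whether polynomial capacity implies membership in $\NC$. For $(p,q)\ne(1,\infty)$, we have no exact description of the families of polynomial capacity, and Theorem \ref{thm:bottle} suggests that they form a proper subclass of $\NC$.

\begin{thebibliography}{99}
\bibitem{av} A. Avizienis. Signed-digit number representations for fast parallel arithmetic. \emph{IRE Transactions on Electronic Computers}, 1961.
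\bibitem{bk} A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
\bibitem{bartlett} P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Transactions on Information Theory}, 1998.
\bibitem{bjk} C. Beck, A. Jentzen, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. Preprint, 2020.
\bibitem{cen} S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 2022.
\bibitem{csv} A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. \emph{SIAM Journal on Computing}, 1984.
\bibitem{dg} A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019.
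\bibitem{di} B. Dubrov and Y. Ishai. On the randomness complexity of efficient sampling. In \emph{STOC}, 2006.
\bibitem{ew} W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica}, 2015.
\bibitem{grs} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.
\bibitem{heinrich} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 2001.
\bibitem{hfrp} S. Huang, L. Fiorito, L. Rosasco, and T. Poggio. Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608, 2026.
\bibitem{jacot} A. Jacot. Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets. arXiv:2511.20888, 2025.
\bibitem{jwy} Y. Jiao, Y. Wang, and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. arXiv:2201.09418, 2022.
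\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{mss} W. Maass, G. Schnitger, and E. D. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. In \emph{FOCS}, 1991.
\bibitem{mp} H. Mhaskar and T. Poggio. Deep vs.\ shallow networks: an approximation theory perspective. arXiv:1608.03287, 2016.
\bibitem{nn} J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
\bibitem{nts} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.
\bibitem{sk} T. Salimans and D. P. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. In \emph{NeurIPS}, 2016.
\bibitem{spira} P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In \emph{Hawaii International Conference on System Sciences}, 1971.
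\bibitem{te} K. S. Trivedi and M. D. Ercegovac. On-line algorithms for division and multiplication. \emph{IEEE Transactions on Computers}, 1977.
\bibitem{valiant} L. G. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms}, 1984.
\bibitem{vs} G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. In \emph{NeurIPS}, 2020.
\bibitem{xw} Y. Xu and X. Wang. Understanding weight normalized deep neural networks with rectified linear units. In \emph{NeurIPS}, 2018. arXiv:1810.01877.
\bibitem{yz} Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561, 2023.
\end{thebibliography}

\clearpage
\appendix
\noindent\textbf{Supplementary Material}

\section{Proposition \ref{prop:core}}
\subsection{Proof of Lemma \ref{lem:mlmc}}
\begin{proof}
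We use induction on $\tau$. All errors are root mean square errors at a fixed $x$. For $\tau=0$, a constant is a leaf. The coordinate $x_i$ is estimated by the average of $4^\ell$ coins, which has depth $2\ell$ and error at most $2^{-\ell}$.

Let $g\in\G_{\tau+1}$. Write $g=\E_\omega g_\omega$, where $\omega$ takes finitely many values and each $g_\omega$ is a gate applied to two members of $\G_\tau$. Apply this gate to their trees of level $j$. The result $T_{\omega,j}$ has depth at most $3\tau+5j+1$ and estimates $g_\omega$ with error at most $A2^{-j}$, where $A=2\cdot8^\tau$. Put $T_{\omega,-1}=0$. The error bound also holds for $j=-1$, since $|g_\omega|\le2^{\tau+2}\le2A$.

Draw $\omega$, draw the two trees, and set $\Delta_j=T_{\omega,j}-T_{\omega,j-1}$. Both trees estimate the same $g_\omega$, so $\E\Delta_j^2\le9A^24^{-j}$. Let $\overline\Delta_j$ be the average of $16^{\ell-j}$ copies of $\Delta_j$, and define
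\[
T=(\cdots((\overline\Delta_0+\overline\Delta_1)+\overline\Delta_2)+\cdots)+\overline\Delta_\ell.
\]
All copies, at all levels, are drawn independently and use disjoint sets of coins. Their values are therefore independent.

The means telescope to $\E T=\E T_{\omega,\ell}$, so the bias is at most $A2^{-\ell}$. The variance is at most
\[
\sum_{j=0}^\ell9A^24^{-j}16^{-(\ell-j)}\le12A^24^{-\ell}.
\]
The error is thus at most $\sqrt{13}\,A2^{-\ell}\le8^{\tau+1}2^{-\ell}$.

Above each tree in $\Delta_j$ lie one subtraction, $4(\ell-j)$ averaging gates and at most $\ell-j+1$ additions. The total depth is at most
\[
(3\tau+5j+1)+1+4(\ell-j)+(\ell-j+1)=3(\tau+1)+5\ell.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:digits}}
\begin{proof}
We first record a fact about lookup tables.
\begin{quote}
$(*)$ Let $t\ge0$. If $\beta_i$ has a formula of depth at most $t+2i$ for $i=1,\dots,N$, then every Boolean function $Q$ of $\beta_1,\dots,\beta_N$ has a formula of depth at most $t+2N+2$.
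\end{quote}
This follows by induction on $N$ from
\[
Q=(\beta_N\wedge Q|_{\beta_N=1})\vee(\neg\beta_N\wedge Q|_{\beta_N=-1}).
\]

All values in $T$ are bounded by $2^{D+1}$. Divide them by this number, and replace each gate $G$ by $2^{-D-1}G(2^{D+1}\cdot,2^{D+1}\cdot)$. The Lipschitz condition is preserved, and every node $v$ now has a value $y_v\in[-1,1]$.

We construct digits $e_{v,j}\in\{-1,0,1\}$ whose partial sums $y_{v,j}=\sum_{i=1}^je_{v,i}2^{-i}$ satisfy
\begin{equation}\label{eq:digits}
|y_v-y_{v,j}|\le2^{-j}\qquad(j\ge0).
\end{equation}
At a leaf, put $z_j=y_v$. At a node with gate $G$ and children $u,w$, put $z_j=G(y_{u,j+2},y_{w,j+2})$. In both cases $|z_j-y_v|\le2^{-j-1}$. Let $e_{v,j}$ be the element of $\{-1,0,1\}$ nearest to $2^j(z_j-y_{v,j-1})$, with a fixed rule for ties.

Inequality \eqref{eq:digits} is clear for $j=0$. If it holds for $j-1$, then $\zeta=2^j(y_v-y_{v,j-1})$ lies in $[-2,2]$ and is within $1/2$ of the number being rounded. So $e_{v,j}=0$ implies $|\zeta|\le1$, and $e_{v,j}=\pm1$ implies $\pm\zeta\in[0,2]$. In each case $|\zeta-e_{v,j}|\le1$, which is \eqref{eq:digits}.

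Encode each digit by two bits. We claim that, at a node of height at most $h$, both bits of digit $j$ have depth at most $24h+8j$. At a leaf, each bit is a constant or a literal. At an internal node, $e_{v,j}$ is determined by $z_1,\dots,z_j$, and hence by the first $j+2$ digits of the two children. Place the four bits of their $i$th digits in positions $4i-3,\dots,4i$. Then $(*)$ applies with $t=24(h-1)+6$ and $N=4(j+2)$. It gives depth $24h+8j$, as claimed.

Finally, put $J=D+1+\ell$ and $Y=2^{D+1}y_{\mathrm{root},J}$. Then $|Y-T|\le2^{-\ell}$, and $H(Y)$ is a function of the first $J$ digits of the root. List each of their bits twice, and apply $(*)$ with $t=24D+6$ and $N=4J$. The depth is at most $24D+8J+8=32D+8\ell+16$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}
\begin{proof}
Let $\ell=\lceil\log(2+2K/\eps)\rceil$. Lemma \ref{lem:mlmc} at level $3\tau+\ell$ gives a random tree $T$ of depth at most $18\tau+5\ell$ with $\E|T-g(x)|\le2^{-\ell}$. Apply Lemma \ref{lem:digits} to each realization to obtain $Y$.

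Draw an independent $U$ uniformly from $[-1,1]$, and let $\Phi$ be a formula for the event $b+KY>U$. Only finitely many Boolean functions arise in this way, and each has depth $O(\tau+\ell)$. Averaging over $U$ gives $\overline\Phi=\E\clip(b+KY)$. Therefore
\[
|\overline\Phi-\clip(b+Kg)|\le K\,\E|Y-g|\le2K2^{-\ell}\le\eps.\qedhere
\]
\end{proof}

\section{Proposition \ref{prop:collapse}}
\subsection{A Normal Form and Proof of Part (a)}\label{app:normal}
Write $r=p^*$ and $a_i=c\,d_i^{[1/r-1/q]_+}$. Comparing the $\ell_r$ and $\ell_q$ norms gives $\norm{W_i}_{p,r}\le a_i$. Divide $h_i$ by $m^{1/r}a_1\cdots a_i$, divide $W_i$ by $a_i$, and rescale the biases accordingly. Keeping the same names, we have
\[
h_0=m^{-1/r}x,\qquad h_i=\sigma(W_i^Th_{i-1}+B_i),\qquad\norm{W_i}_{p,r}\le1.
\]
When $p=1$ we also have $\norm{W_i}_{1,q}\le1$. Nothing is assumed about the $B_i$. H\"older's inequality gives $\norm{W^Th}_r\le\norm W_{p,r}\norm h_r$, so every layer is nonexpansive in $\ell_r$. A \emph{readout} of layer $i$ is a function $u^T(h_i(x)-h_i(0))$ with $\norm u_p\le1$. In particular, $F$ is a readout of layer $k$.

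Give each input node the weight $\alpha_w=m^{-1/r}$. Give each neuron $v$ the weight $\alpha_v=\sum_w|W_{wv}|\alpha_w$, where $w$ ranges over the previous layer. By H\"older's inequality, the weights of each layer have $\ell_r$ norm at most $1$. A neuron of weight zero is constant, and we absorb it into the next biases.

For the remaining neurons, let $\pi_{vw}=|W_{wv}|\alpha_w/\alpha_v$, which is a probability vector in $w$. Let $s_{vw}$ be the sign of $W_{wv}$, and let $\alpha_vb_v$ be the argument of $\sigma$ at $v$ when $x=0$. Define
\begin{equation}\label{eq:normal}
z_v=\sum_w\pi_{vw}s_{vw}\,\phi_w(z_w),\qquad\phi_v(t)=\sigma(t+b_v)-\sigma(b_v),
\end{equation}
where $z_w=x_w$ and $\phi_w$ is the identity at input nodes. Induction on the layer shows that $h_v(x)-h_v(0)=\alpha_v\phi_v(z_v)$, that $|z_v|\le1$, and that $z_v\in\G_i$ for $v$ in layer $i$. Replacing $b_v$ by $\clip(b_v)$ does not change $\phi_v$ on $[-1,1]$, so we may assume $|b_v|\le1$.

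Regard the vector $u$ of a readout of layer $i$ as the incoming weights of an extra node $o$ in layer $i+1$. The readout is then zero or equals $\alpha_oz_o$, where $\alpha_o=\sum_w|u_w|\alpha_w\le1$. Hence every readout of layer $i$ is bounded by $1$ and belongs to $\G_{i+1}$. This proves Part (a).\qed

\subsection{Proof of Part (b)}
\begin{lemma}\label{lem:probe}
Suppose that $p>1$ and $\norm W_{p,r}\le1$, or that $p=1$, $q<\infty$ and $\norm W_{1,q}\le1$. For $t\in(0,1)$ there are vectors $u_1,\dots,u_R$ with $\norm{u_a}_p\le1$ such that
\[
\norm{W^Th}_r\le t\norm h_r+\max_{a\le R}|u_a^Th|\qquad\text{for all }h.
\]
Here $R$ depends only on $t,p,q$, and $R\le C_{p,q}t^{-\beta}$ for some $\beta=\beta(p,q)>0$.
\end{lemma}
\begin{proof}
If $p=1$, then $r=\infty$, and at most $t^{-q}$ columns have $\ell_1$ norm above $t$. Take these columns, padded with zero vectors to $R=\lceil t^{-q}\rceil$.

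Let $p>1$, and denote the columns by $w_v$. Let $U$ equal $w_v/\norm{w_v}_p$ with probability $\norm{w_v}_p^r$, and $0$ with the remaining probability. Then $\norm{W^Th}_r^r=\E|U^Th|^r$. Take independent copies $U_1,\dots,U_R$ and Rademacher signs $\epsilon_a$. The map $|\cdot|^r$ is $r$-Lipschitz on $[-1,1]$, so symmetrization and contraction \cite{lt} give
\begin{align*}
\E\sup_{\norm h_r\le1}\Big(\E|U^Th|^r-\frac1R\sum_a|U_a^Th|^r\Big)
&\le\frac{2r}R\,\E\Big\|\sum_a\epsilon_aU_a\Big\|_p\\
&\le2r\sqrt p\,R^{-1/\max(2,r)}.
\end{align*}
The last step is the type inequality of $\ell_p$: the expected norm is at most $R^{1/p}$ for $p\le2$, and at most $\sqrt{pR}$ for $p\ge2$.

Choose $R=\lceil(2r\sqrt p\,t^{-r})^{\max(2,r)}\rceil$. Some realization then satisfies $\norm{W^Th}_r^r\le t^r+\max_a|U_a^Th|^r$ on the unit ball. Taking $r$th roots and using homogeneity completes the proof.
\end{proof}

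If $k<j$, Part (b) follows from Part (a). Assume $k\ge j$, and apply Lemma \ref{lem:probe} to $W_1,\dots,W_j$. The vectors for $W_i$ define readouts $\psi_{i,1},\dots,\psi_{i,R}$ of layer $i-1$. With $\rho_i(x,y)=\max_a|\psi_{i,a}(x)-\psi_{i,a}(y)|$, we obtain
\begin{equation}\label{eq:step}
\norm{h_i(x)-h_i(y)}_r\le t\norm{h_{i-1}(x)-h_{i-1}(y)}_r+\rho_i(x,y).
\end{equation}
The layers after the $j$th are nonexpansive, and $\norm{h_0(x)-h_0(y)}_r\le2$. Therefore
\begin{equation}\label{eq:bottle}
|F(x)-F(y)|\le2t^j+\rho(x,y),\qquad\text{where }\rho=\sum_{i=1}^jt^{j-i}\rho_i.
\end{equation}

Now take $t=1/4$, so that $R$ depends only on $p,q$. Partition $\X$ in stages, splitting each cell at stage $i$ according to the integers $\lfloor2^i\psi_{i,a}\rfloor$, $a\le R$. By \eqref{eq:step} and induction, the image under $h_i$ of a stage-$i$ cell has diameter at most $2^{1-i}$. On a cell of stage $i-1$, each $2^i\psi_{i,a}$ therefore varies by at most $4$, and its integer part takes at most five values. There are thus at most $5^{Rj}$ nonempty cells at stage $j$. Within each of them,
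\[
\rho\le\sum_{i=1}^j4^{i-j}2^{-i}\le2^{1-j}.
\]

Let $P$ contain one point from each cell. As in McShane's extension formula, define
\[
\widetilde F(x)=\min_{y\in P}\big[F(y)+\rho(x,y)\big].
\]
By \eqref{eq:bottle}, $\widetilde F\ge F-2\cdot4^{-j}$. Choosing $y$ in the cell of $x$ gives $\widetilde F\le F+2\cdot4^{-j}+2\cdot2^{1-j}$. Hence $|\widetilde F-F|\le6\cdot2^{-j}$.

The constants $F(y)$ and $\psi_{i,a}(y)$ lie in $[-1,1]$. Each bracket is therefore a Lipschitz tree of depth at most $1+R+j$ in the functions $\psi_{i,a}\in\G_j$. The minimum adds depth at most $3Rj$. So $\widetilde F\in\G_{7Rj}$.\qed

\subsection{Proof of Part (c)}
The argument is a form of entropy-regularized policy iteration; compare \cite{cen}. We may assume $F=\alpha_oz_o$, with $o$ in layer $k+1$. Put $\Lambda=\ln(k+3)$ and $\mu=j+\log(k+1)$.

\paragraph{Smoothing.}
For $\delta>0$, let $z_v^\delta$ solve \eqref{eq:normal} with every hidden $\phi_w$ replaced by
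\[
\phi_w^\delta(t)=\delta\ln\big(1+e^{(t+b_w)/\delta}\big)-\sigma(b_w).
\]
Write $\theta=\partial_t\phi_w^\delta\in(0,1)$, and let $H$ be the binary entropy in nats. Then $\partial_t^2\phi_w^\delta=\theta(1-\theta)/\delta$ and $\partial_\delta\phi_w^\delta=H(\theta)$. Since $H(\theta)+\theta\ln i\le\ln(i+1)$, induction gives $|\partial_\delta z_v^\delta|\le\ln i$ in layer $i\ge1$. With $z^0=z$, it follows that
\begin{equation}\label{eq:path}
|z_v^\delta-z_v^{\delta'}|\le\Lambda|\delta-\delta'|\qquad(\delta,\delta'\ge0).
\end{equation}

\paragraph{One Newton Step.}
Let $\delta\le2$, and suppose that functions $y_w$ satisfy $|y_w-z_w^\delta|\le\delta/2$ at all hidden nodes. Put $\theta_w=(\phi_w^\delta)'(y_w)$ and $\gamma_w=\phi_w^\delta(y_w)-\theta_wy_w$. Set $y_v'=z_v$ in layer $1$, and in higher layers set
\begin{equation}\label{eq:newton}
y_v'=\sum_w\pi_{vw}s_{vw}(\gamma_w+\theta_wy_w').
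\end{equation}
The function $\ln(1-\theta)$ is $1/\delta$-Lipschitz in $t$. Taylor's theorem therefore gives
\[
|\gamma_w+\theta_wz_w^\delta-\phi_w^\delta(z_w^\delta)|\le\frac12\Big(\frac\delta2\Big)^2\frac{e^{1/2}(1-\theta_w)}\delta\le(1-\theta_w)\frac\delta4.
\]
Hence
\[
|y_v'-z_v^\delta|\le\sum_w\pi_{vw}\Big[\theta_w|y_w'-z_w^\delta|+(1-\theta_w)\frac\delta4\Big],
\]
and induction on the layer gives $|y_v'-z_v^\delta|\le\delta/4$.

\paragraph{The Iteration.}
Let $\delta_n=2(1-1/(8\Lambda))^n$. Start from the constants $y_v^{(0)}=z_v^{\delta_0}(0)$, which are bounded by $2\Lambda$. Each $z_v^\delta$ is $1$-Lipschitz in $x$ for the $\ell_\infty$ norm, so $|y_v^{(0)}-z_v^{\delta_0}|\le\delta_0/2$. Obtain $y^{(n+1)}$ from $y^{(n)}$ by one Newton step with parameter $\delta_n$. By \eqref{eq:path} and induction,
\[
|y_v^{(n+1)}-z_v^{\delta_{n+1}}|\le\delta_n/4+\delta_n/8\le\delta_{n+1}/2.
\]
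Stop at the first $N$ with $\delta_N\le2^{-j}/(2\Lambda)$. Then $N=O(\mu^2)$ and $|y_o^{(N)}-z_o|\le2\Lambda\delta_N\le2^{-j}$. Throughout the iteration, $1/\delta_n\le2^{O(\mu)}$.

\paragraph{The Cost of a Step.}
For $v$ in layer $i$, unroll \eqref{eq:newton} along a random path $v,w_1,\dots,w_i$ drawn from $\pi$. This expresses $y_v'$ as a convex combination of the functions
\begin{equation}\label{eq:unroll}
\sum_{a=1}^{i-1}\pm\,\theta_{w_1}\cdots\theta_{w_{a-1}}\gamma_{w_a}\ \pm\ \theta_{w_1}\cdots\theta_{w_{i-1}}x_{w_i},
\end{equation}
whose signs depend only on the path. We have $\gamma_w=\delta H(\theta_w)+\theta_wb_w-\sigma(b_w)$, so $|\gamma_w|\le2$.

Both $\theta_w$ and $\gamma_w$ are $(1+1/\delta)$-Lipschitz functions of $y_w$. For $\gamma_w$, put $\zeta=|y_w+b_w|/\delta$. Its derivative has magnitude $|y_w|(\phi_w^\delta)''(y_w)\le(\delta\zeta+1)e^{-\zeta}/\delta$.

With balanced products and sums, \eqref{eq:unroll} is thus a Lipschitz tree of depth $O(\mu)$ in the $y_w$ and $x$. Each step raises the index of $\G$ by $O(\mu)$, and the initial constants lie in $\G_{O(\mu)}$. Hence $\alpha_oy_o^{(N)}\in\G_{O(\mu^3)}$.\qed

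\section{Proposition \ref{prop:direct}}
\begin{proof}
Let $\B_k$ be the union of $\N^{k,\dd}_{1,\infty,1,1}$ over all widths. Placing networks side by side preserves the $L_{1,\infty}$ bound on their hidden layers. So $\B_k$ is convex and symmetric, it contains $1$, and $\sigma(\B_k)\subseteq\B_{k+1}$.

Pad every realization of $\Phi$ to a complete tree of depth $D$, using $\varphi=\varphi\wedge\varphi$. Generate each coin $\xi_{i,a}$ as the truth value of $U_{i,a}<x_i$, with independent $U_{i,a}$ uniform on $[-1,1)$. Divide $[-1,1)$ into $M=\lceil2^{D+1}/\eps\rceil$ equal intervals. If $U_{i,a}$ falls in $[\theta,\theta+2/M)$, replace the coin by
\[
\clip(M(x_i-\theta)-1)=2M\sigma\Big(\frac{x_i-\theta}2\Big)-2M\sigma\Big(\frac{x_i-\theta-2/M}2\Big)-1.
\]
This function belongs to $(4M+1)\B_1$. It equals the coin unless $x_i\in(\theta,\theta+2/M)$, an event of probability at most $1/M$.

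Replace AND and OR by \eqref{eq:andor}. These maps preserve the range $[-1,1]$, and they send two members of $K\B_k$ into $(2K+1)\B_{k+1}$. We obtain a random function $f_\omega:\X\to[-1,1]$, with finitely many realizations, all in $6M2^D\B_{D+1}$. By convexity, $f=\E f_\omega$ lies in the same set, and $6M2^D\le18\cdot4^D/\eps$. At most $2^D$ coins occur in a realization, so $|f-\overline\Phi|\le2\cdot2^D/M\le\eps$.

On Boolean inputs the replacement is always exact, so we may take $M=1$. A single formula uses at most $2^{D+1}$ neurons per layer.
\end{proof}

\section{Theorems \ref{thm:char}, \ref{thm:bool} and \ref{thm:bottle}}
\subsection{Proof of Theorem \ref{thm:char}}
\begin{proof}
Clipping does not increase the distance to $g_m$, and constant factors in $\eps$ can be absorbed into $a$. Theorem \ref{thm:inverse}(a) gives (i)$\Rightarrow$(ii), and Theorem \ref{thm:inverse}(b) gives the final assertion. Balancing each realization of the formula and applying Proposition \ref{prop:direct} gives (ii)$\Rightarrow$(i). A Lipschitz tree of depth $D$ belongs to $\G_D$, so Proposition \ref{prop:core} gives (iii)$\Rightarrow$(ii).

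For (ii)$\Rightarrow$(iii), balance the formula and consider the functions $f_\omega$ in the proof of Proposition \ref{prop:direct}. Each is a Lipschitz tree of depth at most $D'=D+O(\log M)=O(\log(m/\eps))$. Each is therefore $2^{D'}$-Lipschitz for the $\ell_\infty$ norm. Take an $\eps2^{-D'}$-net of $\X$ with at most $(2^{D'+1}/\eps)^m$ points.

By Hoeffding's inequality and a union bound, the average of some $N=O(m(D'+\log(2/\eps))/\eps^2)$ realizations is within $\eps$ of $\E f_\omega$ on the net. It is then within $3\eps$ on $\X$. We may take $N$ to be a power of two, so this average is a Lipschitz tree of depth $D'+\log N=O(\log(m/\eps))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bool}}
\begin{proof}
Suppose that $f$ computes $g$, so that $\clip f=g$ on Boolean inputs. Theorem \ref{thm:inverse} with $\eps=1/2$ gives a random formula $\Phi$ in $x_1,\dots,x_m$ that errs with probability at most $1/4$ on each input. Let $D$ be its depth.

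If $g$ depends on $x_i$, there are two inputs that differ only in $x_i$ and have different values of $g$. With probability at least $1/2$, $\Phi$ is correct on both and so contains $x_i$. Since $\Phi$ has at most $2^D$ leaves, $g$ depends on $m'\le2^{D+1}$ variables. Fix all the others to $1$.

The majority of $N=8m'+1$ independent copies of $\Phi$ errs on a given input with probability at most $e^{-N/8}<2^{-m'}$. Some choice of the copies is therefore correct everywhere. The majority of $N$ bits has a formula of depth $O(\log N)$ \cite{valiant}. Hence $g$ has a formula of depth $O(D+1)$.

The three bounds on $D$ now give the first inequality of (a), Part (b), and the forward implication of (c). For (a), note that $c_o\ge1$, because $|f|\le c_o$.

Conversely, take a formula for $g$ of depth $D=O(\log L(g))$. Proposition \ref{prop:direct} gives $\kappa(g)\le12\cdot4^D$, which completes (a). The hidden layers of the same network satisfy $\norm{V_i}_{p,q}\le\norm{V_i}_{1,1}\le2^{D+1}$. Its $L_{p,q}$ capacity is thus at most $m\,2^{O((D+1)^2)}$, which completes (c).
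\end{proof}

\subsection{Proof of Theorem \ref{thm:bottle}}
\begin{proof}
For an integer $z$, the indicator of $z\ge1$ equals $\sigma(z)-\sigma(z-1)$. A layered $\TC$ circuit is therefore a ReLU network of constant depth with polynomial widths and weights. Its capacity is polynomial.

For the converse, let $f$ compute $g_m$ with $\Gamma\le m^a$, where $a\ge1$. With $\beta$ as in Lemma \ref{lem:probe}, put
\[
t=m^{-\delta/(2\beta)},\qquad j=\lceil2\beta(a+2)/\delta\rceil.
\]
Then $j$ is constant and $R=O(m^{\delta/2})$. For large $m$, we have $t\le1/2$ and $t^j\le m^{-a}/4$.

If $k\ge j$, let $E_m(x)$ list approximations of the $jR$ readouts $\psi_{i,b}(x)$, each with error at most $m^{-a}/4$. This takes $O(m^{\delta/2}\log m)$ bits. If $E_m(x)=E_m(y)$, then every $\rho_i(x,y)$ is at most $m^{-a}/2$. By \eqref{eq:bottle},
\[
|f(x)-f(y)|\le m^a(2t^j+m^{-a})\le3/2.
\]
Since $f$ has unit margin, $g_m(x)=g_m(y)$. If $k<j$, list an approximation of the single readout $F$ instead.

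It remains to approximate a readout of a layer below $j$ in $\TC$, to any inverse polynomial accuracy. Let $\eta$ be inverse polynomial in $m$. Each term $s_{vw}\phi_w(z_w)$ in \eqref{eq:normal} is bounded by $1$. Apply Hoeffding's inequality and a union bound over the $2^m$ inputs. For each node $v$, this gives a list of $N=O(m/\eta^2)$ predecessors whose terms average to within $\eta$ of $z_v$ on every Boolean input.

Unfolding these lists gives a tree with at most $N^j$ leaves. Evaluate it while rounding every term to a multiple of $\eta$. The $\phi_w$ are $1$-Lipschitz, so the final error is at most $2j\eta$. Each level consists of table lookups on $O(\log m)$ bits and iterated additions, and one more lookup multiplies by $\alpha_o$ and rounds. These operations are in $\TC$ \cite{csv}, and there are constantly many levels.
\end{proof}

\end{document}
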